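\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rd}{\mathrm{d}}

\title{Does Mean-Field Temporal-Difference Learning\\ Need Wasserstein Geometry? A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\citet{zhang2020} showed that temporal-difference learning on an infinitely wide two-layer neural network, scaled by $\alpha$, comes within mean-squared distance $O(1/T+1/\alpha)$ of the projected Bellman fixed point by time $T$. Their proof rests on the Riemannian calculus of the Wasserstein space.

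\vskip8pt\noindent
For linear function approximation, the corresponding result takes a few lines of Euclidean geometry. This raises a question: {\it Is the linear argument already enough for the mean-field theorem?}

\vskip8pt\noindent
We show that it is. By the Gaussian Poincar\'e inequality, the hypothesis of the theorem makes the fixed point an exact linear combination of the initial features. One Taylor estimate, applied at one well-chosen time, then gives the theorem under the same assumptions and with the same leading constant. No optimal transport is used. The proof also sharpens the bound to $O(1/T+1/\alpha^2)$, and it carries over to finite-width stochastic updates and to Q-learning.
\end{abstract}

\section{Introduction}

Most deep reinforcement learning systems estimate values by some form of temporal-difference (TD) learning \citep{sutton1988}. The TD update is in general not the gradient of any objective. It converges for linear models, because the Bellman operator is a contraction, but it can diverge for nonlinear ones \citep{tsitsiklis1997}.

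\citet{zhang2020} obtained a global guarantee for two-layer neural networks in the mean-field limit, where the distribution $\rho_t$ of the neurons solves a partial differential equation (PDE). They construct a distribution $\rho^*$ whose network equals the projected Bellman fixed point $Q^*$, and they bound its Wasserstein distance to $\rho_0$ by Talagrand's inequality. They then differentiate the distance from $\rho_t$ to $\rho^*$ with the first variation formula and integrate along the connecting geodesic. The error term is handled by the Eulerian equation of geodesics and Kantorovich duality. A comparison of two stopping times closes the argument.

\vskip4pt
\noindent{\bf Contribution.}
We prove their main theorem \citep[\S4.1]{zhang2020} in full without any of these steps. The complete proof consists of \S\ref{sec:proof} and the two short arguments in \S\ref{sec:lemmas}. It gives an explicit constant, and it reduces the error floor from $O(\alpha^{-1})$ to $O(\alpha^{-2})$. It also yields their finite-width guarantee directly, without propagation of chaos.

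The simplification comes from giving up the target distribution $\rho^*$. We track the rescaled displacement $u_t$ of the neurons, which lives in the fixed Hilbert space $L_2(\rho_0;\RR^D)$. We compare it with a vector $v$ that represents $Q^*$ in the network linearized at initialization. The existence of $v$ is not an extra assumption, since it follows from the $\chi^2$ condition already in the theorem. The squared distance from $u_t$ to $v$ then behaves as in linear TD, up to a Taylor remainder.

\vskip4pt
\noindent{\bf Related Work.}
The setting and the theorem are due to \citet{zhang2020}. We keep their contraction argument for the existence of $Q^*$, and their idea of using a positive density to turn the projection inequality into an equality. Their Wasserstein method was later applied to actor-critic \citep{zhang2021} and to minimax problems \citep{zhu2024}. \citet{agazzi2022} point out that $\alpha$ is the lazy training parameter of \citet{chizat2019}, whose rescaling we use. \citet{settai2026} prove last-iterate convergence for a different, noisy and regularized, mean-field dynamics.

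The squared parameter distance is the classical Lyapunov function for linear TD \citep{tsitsiklis1997,bhandari2018}. It was adapted to projected neural TD by \citet{cai2019} and \citet{tian2023}. The closest argument to ours is that of \citet{cayci2023}, which builds on \citet{ji2020}. They study finite ReLU networks, assume that a bounded vector field represents the value function in the initial features, and control the drift up to a stopping time. We derive a square-integrable field from the $\chi^2$ condition instead. That derivation is the standard duality between the Poincar\'e inequality and the $\dot H^{-1}$ norm \citep{otto2000,peyre2018}. \citet{courtade2019} construct Stein kernels in the same way, and \citet{zhang2021} draw on \citet{peyre2018} within their Wasserstein analysis. Our choice of a single time is an elementary case of the linear penalization of \citet{ekeland1974}. Each of these tools is known. What we add is that together they give the mean-field theorem.

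\vskip4pt
\noindent{\bf Notations.}
We write $\mathscr{P}_2(\RR^D)$ for the probability measures on $\RR^D$ with finite second moment, and $X_\sharp\mu$ for the image of $\mu$ under $X$. The space $C_b^1$ consists of the bounded $C^1$ functions on $\RR^D$ with bounded gradient. We set $D_{\chi^2}(\mu\,\|\,\nu)=\int(\rd\mu/\rd\nu-1)^2\,\rd\nu$ if $\mu\ll\nu$, and $+\infty$ otherwise. All gradients are in $\theta$.

\section{Background}

\subsection{Policy Evaluation}

Fix a Markov decision process with discount factor $\gamma\in(0,1)$, and a policy $\pi$ with stationary distribution $\cD$ over state-action pairs $x=(s,a)$. A transition $(x,r,x')$ consists of $x\sim\cD$, the reward $r$, and the next pair $x'$, which again has law $\cD$. Let $\langle\cdot,\cdot\rangle_\cD$ and $\|\cdot\|_\cD$ be the inner product and norm of $L_2(\cD)$. The Bellman operator is $\cT^\pi Q(x)=\EE[r+\gamma Q(x')\mid x]$. Jensen's inequality and stationarity give
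\begin{align}\label{eq:contraction}
\|\cT^\pi Q^1-\cT^\pi Q^2\|_\cD\le\gamma\,\|Q^1-Q^2\|_\cD .
\end{align}
The projection $\Pi_\cF$ onto a nonempty closed convex set $\cF\subseteq L_2(\cD)$ is nonexpansive and satisfies
\begin{align}\label{eq:projection}
\langle \Pi_\cF h-h,\ f-\Pi_\cF h\rangle_\cD\ge0\qquad\text{for all } f\in\cF,\ h\in L_2(\cD).
\end{align}
The mean-squared projected Bellman error (MSPBE) of $Q$ is $\frac12\|Q-\Pi_\cF\cT^\pi Q\|_\cD^2$.

\subsection{Gaussian Measure and Continuity Equation}

Besides basic Hilbert space theory, the proof of the main theorem uses two textbook facts.

\begin{fact}[Gaussian Poincar\'e Inequality; {\citealp[Theorem 3.20]{boucheron2013}}]\label{fact:poincare}
If $Z\sim N(0,I_D)$ and $\varphi\in C_b^1$, then $\mathrm{Var}[\varphi(Z)]\le\EE[\|\nabla\varphi(Z)\|^2]$.
\end{fact}

\begin{fact}[Method of Characteristics; {\citealp[Proposition 8.1.8]{ambrosio2008}}]\label{fact:flow}
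Let $b_t(\theta)$ be a bounded continuous vector field on $[0,T]\times\RR^D$ that is Lipschitz in $\theta$, uniformly in $t$. Let $X_t$ be its flow, so that $\partial_tX_t(\theta)=b_t(X_t(\theta))$ and $X_0(\theta)=\theta$. If a weakly continuous curve of probability measures solves $\partial_t\rho_t=-\mathrm{div}(\rho_tb_t)$ in the distributional sense, then $\rho_t=(X_t)_\sharp\rho_0$.
\end{fact}

\section{Temporal-Difference Learning}

This section recalls the model of \citet{zhang2020}.

\vskip4pt
\noindent{\bf Parameterization of Q-Function.}
A neuron with parameter $\theta\in\RR^D$ outputs $\sigma(x;\theta)$, where $\sigma$ is measurable. For a scaling parameter $\alpha>0$, the networks of width $m$ and of infinite width are
\begin{align*}
\widehat Q(x;\theta^{(m)})=\frac{\alpha}{m}\sum_{i=1}^m\sigma(x;\theta_i),
\qquad
Q(x;\rho)=\alpha\int\sigma(x;\theta)\,\rd\rho(\theta).
\end{align*}

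\noindent{\bf TD Dynamics.}
The parameters $\theta_i(0)$ are drawn independently from $\rho_0=N(0,I_D)$. Step $k$ draws a fresh independent transition $(x_k,r_k,x_k')$ and, with stepsize $\eta\epsilon$, sets
\begin{equation}\label{eq:td}
\begin{aligned}
\theta_i(k+1)&=\theta_i(k)-\eta\epsilon\alpha\,\zeta_k\,\nabla\sigma\bigl(x_k;\theta_i(k)\bigr),\\
\zeta_k&=\widehat Q\bigl(x_k;\theta^{(m)}(k)\bigr)-r_k-\gamma\,\widehat Q\bigl(x_k';\theta^{(m)}(k)\bigr).
\end{aligned}
\end{equation}

\noindent{\bf Mean-Field Limit.}
The PDE associated with \eqref{eq:td} as $m\to\infty$ and $\epsilon\to0^+$ is
\begin{equation}\label{eq:pde}
\begin{aligned}
\partial_t\rho_t&=-\eta\,\mathrm{div}\bigl(\rho_t\,g(\cdot;\rho_t)\bigr),\\
g(\theta;\rho)&=-\alpha\,\EE\Bigl[\bigl(Q(x;\rho)-r-\gamma\,Q(x';\rho)\bigr)\nabla\sigma(x;\theta)\Bigr].
\end{aligned}
\end{equation}
As usual, a solution is a weakly continuous curve of probability measures that starts at $\rho_0$ and satisfies \eqref{eq:pde} in the distributional sense. Our bounds hold for every such curve.

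\section{Main Results}

The following two assumptions collect the standing hypotheses of \citet[\S4]{zhang2020}.

\begin{assumption}\label{asp:bounds}
The function $\sigma$ is twice differentiable in $\theta$. For all $x$, $\theta$, and rewards $r$,
\begin{align*}
|\sigma(x;\theta)|\le B_0,\qquad \|\nabla\sigma(x;\theta)\|\le B_1,\qquad \|\nabla^2\sigma(x;\theta)\|_{\rm F}\le B_2,\qquad |r|\le B_r .
\end{align*}
\end{assumption}

The original derivative bounds are $B_1\|x\|$ and $B_2\|x\|^2$ with $\|x\|\le1$, and they imply the ones above.

\begin{assumption}\label{asp:class}
For $\theta=(w,b)\in\RR^{D-1}\times\RR$, we have $\sigma(x;\theta)=\sigma_0(b)\,\sigma_1(x;w)$ with $\sigma_0$ odd. The class
\begin{align*}
\cF=\Bigl\{\int\sigma(\cdot;\theta)\,\rd\rho(\theta)\ \Big|\ \rho\in\mathscr{P}_2(\RR^D)\Bigr\}
\end{align*}
is complete in $L_2(\cD)$.
\end{assumption}

The class $\cF$ is convex and contains every neuron $\sigma(\cdot;\theta)$. We use the product form of $\sigma$ only through its consequence $\int\sigma(x;\theta)\,\rd\rho_0(\theta)=0$.

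\subsection{Global Optimality and Convergence of PDE Solution}

\begin{theorem}\label{th:main}
Let Assumptions \ref{asp:bounds} and \ref{asp:class} hold. The equation $Q=\Pi_\cF\cT^\pi Q$ has exactly one solution in $L_2(\cD)$. It minimizes the MSPBE globally and can be written as $Q^*(x)=\int\sigma(x;\theta)\,\rd\bar\rho(\theta)$. Suppose that $\bar\rho$ has an everywhere positive density and that $\bar D=D_{\chi^2}(\bar\rho\,\|\,\rho_0)^{1/2}$ is finite. Then for all $\alpha,T>0$, the solution of \eqref{eq:pde} with $\eta=\alpha^{-2}$ satisfies
\begin{align}\label{eq:main}
\inf_{t\in[0,T]}\|Q(\cdot;\rho_t)-Q^*\|_\cD^2\le\frac{\bar D^2}{2(1-\gamma)T}+\frac{C_*}{(1-\gamma)\alpha},
\qquad C_*=24B_1B_2\bar D^3 .
\end{align}
It also satisfies
\begin{align}\label{eq:sharp}
\inf_{t\in[0,T]}\|Q(\cdot;\rho_t)-Q^*\|_\cD\le\frac{\bar D}{\sqrt{2(1-\gamma)T}}+\frac{8B_2\bar D^2}{(1-\gamma)\alpha}.
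\end{align}
\end{theorem}

The statement through \eqref{eq:main} is the main theorem of \citet{zhang2020}, where $C_*$ may depend on $B_r$ as well. The bound \eqref{eq:sharp} is a by-product of our proof. After squaring, it reads $O(T^{-1}+\alpha^{-2})$.

\subsection{Global Optimality and Convergence of TD Dynamics}

The same argument can be run on the iterates \eqref{eq:td}. This recovers the corollary in \citet[\S4.2]{zhang2020} without comparing the iterates with the PDE.

\begin{proposition}\label{prop:td}
In the setting of Theorem \ref{th:main}, fix $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{align}\label{eq:finite}
\min_{0\le k\le T/\epsilon}\bigl\|\widehat Q\bigl(\cdot;\theta^{(m)}(k)\bigr)-Q^*\bigr\|_\cD^2
\le\frac{\bar D^2}{2(1-\gamma)T}+\frac{C_*}{(1-\gamma)\alpha}+\Delta(\epsilon,m,\delta,T),
\end{align}
where $\Delta$ is deterministic and $\lim_{m\to\infty}\lim_{\epsilon\to0^+}\Delta(\epsilon,m,\delta,T)=0$.
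\end{proposition}
\begin{proof}
The argument is given in \S\ref{sec:finite}. It is not needed for Theorem \ref{th:main}.
\end{proof}

\section{Proof of Main Results}\label{sec:proof}

Let $\cH=L_2(\rho_0;\RR^D)$. An element $u\in\cH$ describes the network in which the neuron initialized at $\theta$ has moved to $\theta+u(\theta)/\alpha$. This network and its derivative in a direction $h\in\cH$ are
\begin{equation}\label{eq:QJ}
\begin{aligned}
Q_u(x)&=\alpha\int\sigma\bigl(x;\theta+u(\theta)/\alpha\bigr)\,\rd\rho_0(\theta),\\
(J_uh)(x)&=\int\nabla\sigma\bigl(x;\theta+u(\theta)/\alpha\bigr)^\top h(\theta)\,\rd\rho_0(\theta).
\end{aligned}
\end{equation}
In particular, $Q_0=0$. We need one lemma about the fixed point and one about the map $u\mapsto Q_u$. Neither involves the dynamics.

\begin{lemma}\label{lem:fixed}
The equation $Q=\Pi_\cF\cT^\pi Q$ has a unique solution $Q^*=\int\sigma(\cdot;\theta)\,\rd\bar\rho(\theta)$, and its MSPBE is zero. Under the conditions on $\bar\rho$ in Theorem \ref{th:main},
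\begin{itemize}
\item[(i)] $\EE_{x\sim\cD}[(Q^*-\cT^\pi Q^*)(x)\,\nabla\sigma(x;\theta)]=0$ for every $\theta\in\RR^D$, and
\item[(ii)] $Q^*=J_0v$ for some $v\in\cH$ with $\|v\|_\cH\le\bar D$.
\end{itemize}
\end{lemma}
\begin{proof}
The argument is given in \S\ref{sec:pf-fixed}.
\end{proof}

Part (i) says that the Bellman residual of $Q^*$ is orthogonal to the features, wherever the neurons are. Part (ii) supplies the point $v$ to which we measure distance. The next lemma shows that near $v$, the derivative $J_u$ maps the parameter error $u-v$ almost exactly to the function error $Q_u-Q^*$.

\begin{lemma}\label{lem:taylor}
Let $u,v\in\cH$ satisfy $\|v\|_\cH\le R$ and $\|u-v\|_\cH\le R$, and put $e=Q_u-Q_0-J_0v$. Then, at every $x$,
\begin{align*}
|e|\le3B_1R,\qquad |J_u(u-v)-e|\le 4B_2R^2/\alpha .
\end{align*}
The same holds with any probability measure in place of $\rho_0$.
\end{lemma}
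\begin{proof}
The argument is given in \S\ref{sec:pf-taylor}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The assertions about $Q^*$ are contained in Lemma \ref{lem:fixed}. Take $v$ from part (ii).

\vskip4pt
\noindent{\bf Dynamics in $\cH$.}
The field $g(\theta;\rho_t)$ is bounded and uniformly Lipschitz in $\theta$ by Assumption \ref{asp:bounds}. It is continuous in $t$ by the weak continuity of $\rho_t$ and dominated convergence. Let $X_t$ be the flow of $\eta\,g(\cdot;\rho_t)$, and set $u_t(\theta)=\alpha(X_t(\theta)-\theta)$. Then $u_0=0$, and Fact \ref{fact:flow} gives $Q(\cdot;\rho_t)=Q_{u_t}$. Since $\eta=\alpha^{-2}$,
\begin{align*}
\partial_tu_t(\theta)=-\EE_{x\sim\cD}\Bigl[(Q_{u_t}-\cT^\pi Q_{u_t})(x)\,\nabla\sigma\bigl(x;\theta+u_t(\theta)/\alpha\bigr)\Bigr].
\end{align*}
The right-hand side is uniformly bounded and continuous in $t$. Hence $V(t)=\|u_t-v\|_\cH^2$ is continuously differentiable, and by Fubini's theorem,
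\begin{align}\label{eq:drift}
-\tfrac12V'(t)=\bigl\langle Q_{u_t}-\cT^\pi Q_{u_t},\ J_{u_t}(u_t-v)\bigr\rangle_\cD .
\end{align}

\noindent{\bf Choice of time.}
The function $\Phi(t)=V(t)+\bar D^2t/T$ satisfies $\Phi(0)\le\bar D^2\le\Phi(T)$. It therefore attains its minimum over $[0,T]$ at some $\tau<T$. From $\Phi(\tau)\le\Phi(0)$ and $\Phi'(\tau)\ge0$, we get
\begin{align}\label{eq:time}
V(\tau)\le\bar D^2,\qquad -V'(\tau)\le\bar D^2/T .
\end{align}

\noindent{\bf Error at time $\tau$.}
Write $u=u_\tau$, $e=Q_u-Q^*$, $f=J_u(u-v)$, and $z=e-(\cT^\pi Q_u-\cT^\pi Q^*)$. By \eqref{eq:contraction}, we have $\langle z,e\rangle_\cD\ge(1-\gamma)\|e\|_\cD^2$ and $\|z\|_\cD\le2\|e\|_\cD$. By Lemma \ref{lem:fixed}(i) and Fubini's theorem, $Q^*-\cT^\pi Q^*$ is orthogonal to $f$. Consequently,
\begin{align}\label{eq:monotone}
\langle Q_u-\cT^\pi Q_u,\ f\rangle_\cD=\langle z,f\rangle_\cD\ge(1-\gamma)\|e\|_\cD^2-2\|e\|_\cD\,\|f-e\|_\cD .
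\end{align}
The left-hand side is at most $\bar D^2/(2T)$ by \eqref{eq:drift} and \eqref{eq:time}. Also, \eqref{eq:time} lets us apply Lemma \ref{lem:taylor} with $R=\bar D$, and its $e$ is ours because $Q_0=0$ and $J_0v=Q^*$. Thus
\begin{align}\label{eq:final}
(1-\gamma)\|e\|_\cD^2\le\frac{\bar D^2}{2T}+\frac{8B_2\bar D^2}{\alpha}\,\|e\|_\cD,
\qquad \|e\|_\cD\le3B_1\bar D .
\end{align}
Substituting the second inequality into the right-hand side of the first gives \eqref{eq:main}. The first inequality alone gives \eqref{eq:sharp}, since $y^2\le p+qy$ with $p,q\ge0$ forces $y\le\sqrt p+q$.
\end{proof}

\section{Extension to Q-Learning and Soft Q-Learning}

Now let $\cD$ be the stationary distribution of an exploration policy. For Q-learning, put $\Lambda Q(s)=\max_aQ(s,a)$. For soft Q-learning, put $\Lambda Q(s)=\beta\log\EE_a[\exp(Q(s,a)/\beta)]$, where $\beta>0$ and $a$ is uniform. Both algorithms replace the value $Q(x')$ in \eqref{eq:td} and \eqref{eq:pde} by $\Lambda Q(s')$. The corresponding Bellman operator is $\cT_\Lambda Q(x)=\EE[r+\gamma\Lambda Q(s')\mid x]$.

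\begin{assumption}\label{asp:explore}
There is $\kappa>0$ such that $(\gamma+\kappa)\|\Lambda Q^1-\Lambda Q^2\|_\cD\le\|Q^1-Q^2\|_\cD$ for all $Q^1,Q^2\in\max\{\alpha,1\}\cdot\cF$.
\end{assumption}

For Q-learning, this is equivalent to the condition of \citet[\S6.2]{zhang2020}, because the maximum is positively homogeneous. For soft Q-learning, it follows from the condition in their \S6.3 when $\alpha\ge1$.

\begin{theorem}
Under Assumptions \ref{asp:bounds}, \ref{asp:class}, and \ref{asp:explore}, Theorem \ref{th:main} and Proposition \ref{prop:td} hold for Q-learning and soft Q-learning, with $\cT_\Lambda$ in place of $\cT^\pi$ and $\kappa/(\gamma+\kappa)$ in place of $1-\gamma$.
\end{theorem}

\begin{proof}
The map $\Lambda$ fixes $0$ and is $1$-Lipschitz in the supremum norm. The curve $t\mapsto Q(\cdot;\rho_t)$ is continuous in that norm, because the functions $\sigma(x;\cdot)$ are uniformly bounded and uniformly Lipschitz. So the TD error is still at most $2\alpha B_0+B_r$ in absolute value, and Fact \ref{fact:flow} still applies.

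Beyond this, the proofs use the Bellman operator only through \eqref{eq:contraction}, applied to functions in $\cF\cup\alpha\cF$. Here $Q(\cdot;\rho_t)\in\alpha\cF$ because $u_t$ is bounded. Since $\cF$ is convex and contains $0$, this union equals $\max\{\alpha,1\}\cdot\cF$. On that set, Jensen's inequality, stationarity, and Assumption \ref{asp:explore} give \eqref{eq:contraction} for $\cT_\Lambda$ with modulus $\gamma/(\gamma+\kappa)$.
\end{proof}

\appendix

\section{Proofs for \S\ref{sec:proof}}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:fixed}}\label{sec:pf-fixed}

\begin{proof}
By \eqref{eq:contraction}, the map $\Pi_\cF\cT^\pi$ is a contraction of the complete set $\cF$. Banach's theorem gives a unique fixed point $Q^*\in\cF$. It has the stated form by the definition of $\cF$, and its MSPBE is zero.

\vskip4pt
\noindent{\bf Proof of (i).}
The function
\begin{align*}
\psi(\theta)=\bigl\langle Q^*-\cT^\pi Q^*,\ \sigma(\cdot;\theta)-Q^*\bigr\rangle_\cD
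\end{align*}
is continuous, is nonnegative by \eqref{eq:projection}, and has integral zero against $\bar\rho$. Since $\bar\rho$ has a positive density, $\psi$ vanishes identically. The identity $\nabla\psi=0$ is (i).

\vskip4pt
\noindent{\bf Proof of (ii).}
For $\varphi\in C_b^1$, the Cauchy--Schwarz inequality and Fact \ref{fact:poincare} give
\begin{align*}
\Bigl|\int\varphi\,\rd(\bar\rho-\rho_0)\Bigr|
=\Bigl|\mathrm{Cov}_{\rho_0}\Bigl(\varphi,\frac{\rd\bar\rho}{\rd\rho_0}\Bigr)\Bigr|
\le\bar D\,\mathrm{Var}_{\rho_0}(\varphi)^{1/2}
\le\bar D\,\|\nabla\varphi\|_\cH .
\end{align*}
So $\nabla\varphi\mapsto\int\varphi\,\rd(\bar\rho-\rho_0)$ is a well-defined linear functional of norm at most $\bar D$ on a subspace of $\cH$. By the Riesz theorem on the closure of that subspace, it equals $\langle\nabla\varphi,v\rangle_\cH$ for some $v$ with $\|v\|_\cH\le\bar D$. Taking $\varphi=\sigma(x;\cdot)$, whose integral against $\rho_0$ is zero, gives $Q^*(x)=(J_0v)(x)$.
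\end{proof}

\subsection{Proof of Lemma \ref{lem:taylor}}\label{sec:pf-taylor}

\begin{proof}
Assumption \ref{asp:bounds} and the Cauchy--Schwarz inequality show that, for all $u,u',h\in\cH$ and at every $x$,
\begin{align*}
|J_uh|\le B_1\|h\|_\cH,\qquad |(J_u-J_{u'})h|\le\frac{B_2}{\alpha}\,\|u-u'\|_\cH\,\|h\|_\cH .
\end{align*}
The fundamental theorem of calculus gives $e=\int_0^1J_{su}u\,\rd s-J_0v$. As $\|u\|_\cH\le2R$, it follows that $|e|\le3B_1R$ and
\begin{align*}
|J_u(u-v)-e|
&=\Bigl|\int_0^1(J_u-J_{su})u\,\rd s-(J_u-J_0)v\Bigr|\\
&\le\frac{B_2}{\alpha}\Bigl(\frac12\|u\|_\cH^2+\|u\|_\cH\|v\|_\cH\Bigr)\le\frac{4B_2R^2}{\alpha}.
\end{align*}
We used only that $\rho_0$ is a probability measure.
\end{proof}

\section{Networks of Finite Width}\label{sec:finite}

\begin{proof}[Proof of Proposition \ref{prop:td}]
Let $\epsilon\le T$ and $K=\lfloor T/\epsilon\rfloor$, and fix a Borel version of the field $v$ in Lemma \ref{lem:fixed}. The points $\theta_i(0)$ are almost surely distinct. Define $\widehat\cH$, $\widehat Q_u$, and $\widehat J_u$ as in \eqref{eq:QJ}, with the empirical measure of these points in place of $\rho_0$. Let $u_k\in\widehat\cH$ take the value $\alpha(\theta_i(k)-\theta_i(0))$ at $\theta_i(0)$, so that $\widehat Q_{u_k}=\widehat Q(\cdot;\theta^{(m)}(k))$. We follow the three steps of \S\ref{sec:proof}.

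\vskip4pt
\noindent{\bf Dynamics in $\widehat\cH$.}
Put $G=B_1(2\alpha B_0+B_r)$ and
\begin{align*}
V_k=\|u_k-v\|_{\widehat\cH}^2,\qquad f_k=\widehat J_{u_k}(u_k-v),\qquad A_k=\langle\widehat Q_{u_k}-\cT^\pi\widehat Q_{u_k},\ f_k\rangle_\cD .
\end{align*}
By \eqref{eq:td}, we have $\|u_{k+1}-u_k\|_{\widehat\cH}\le\epsilon G$ and $V_{k+1}-V_k\le-2\epsilon\,\zeta_kf_k(x_k)+\epsilon^2G^2$. Given the initialization and the earlier transitions, $\zeta_kf_k(x_k)$ has mean $A_k$. Hence $M_k=2\epsilon\sum_{j<k}(A_j-\zeta_jf_j(x_j))$ is a martingale, and
\begin{align}\label{eq:discrete-drift}
(V_{k+1}-M_{k+1})-(V_k-M_k)\le-2\epsilon A_k+\epsilon^2G^2 .
\end{align}

There are two random errors, $\omega=\max_{k\le K}|M_k|$ and $\xi=\widehat Q_0+\widehat J_0v-Q^*$. They satisfy
\begin{align}\label{eq:noise}
\EE[\omega^2]\le16\,\epsilon TG^2(TG+\bar D)^2,\qquad \EE\bigl[\|\xi\|_\cD^2\bigr]\le(\alpha B_0+B_1\bar D)^2/m .
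\end{align}
The first bound follows from Doob's inequality $\EE[\omega^2]\le4\EE[M_K^2]$, because $|\zeta_jf_j(x_j)|\le G(TG+V_0^{1/2})$ for $j<K$ and $\EE[V_0]\le\bar D^2$. The second holds because $\xi(x)+Q^*(x)$ is the average of the $m$ independent variables $\alpha\sigma(x;\theta_i(0))+\nabla\sigma(x;\theta_i(0))^\top v(\theta_i(0))$, each of which has mean $Q^*(x)$.

\vskip4pt
\noindent{\bf Choice of time.}
Let $R=(V_0+\omega)^{1/2}$ and $\Phi_k=V_k-M_k+R^2k/K$. On every sample path $\Phi_K\ge V_0=\Phi_0$, so $\Phi$ attains its minimum over $\{0,\ldots,K\}$ at some $k<K$. The inequalities $\Phi_k\le\Phi_0$ and $\Phi_k\le\Phi_{k+1}$, together with \eqref{eq:discrete-drift}, give
\begin{align*}
V_k\le R^2,\qquad A_k\le\frac{R^2}{2K\epsilon}+\frac{\epsilon G^2}{2}.
\end{align*}

\noindent{\bf Error at step $k$.}
Let $e=\widehat Q_{u_k}-Q^*$. Lemma \ref{lem:fixed}(i) holds at every $\theta$, so \eqref{eq:monotone} remains valid for $\widehat Q_{u_k}$ and $f_k$. Lemma \ref{lem:taylor}, used in $\widehat\cH$, applies to $e-\xi=\widehat Q_{u_k}-\widehat Q_0-\widehat J_0v$. Therefore
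\begin{align*}
(1-\gamma)\|e\|_\cD^2\le\frac{R^2}{2K\epsilon}+\frac{\epsilon G^2}{2}
+2\bigl(3B_1R+\|\xi\|_\cD\bigr)\Bigl(\frac{4B_2R^2}{\alpha}+\|\xi\|_\cD\Bigr).
\end{align*}
Let $m\to\infty$ and $\epsilon\to0^+$ jointly. Then $K\epsilon\to T$. By \eqref{eq:noise} and the law of large numbers for $V_0$, we have $\|\xi\|_\cD\to0$ and $R\to\|v\|_\cH\le\bar D$ in probability. The right-hand side thus converges in probability to a constant that is at most $\bar D^2/(2T)+C_*/\alpha$.

Finally, consider the left-hand side of \eqref{eq:finite} minus the first two terms on its right, and let $q(\epsilon,m)$ be the $(1-\delta)$-quantile of the positive part of this difference. Then $q\le(\alpha+1)^2B_0^2$, and we have shown that $q\to0$ in the joint limit. The choice $\Delta=m^{-1}+\sup_{\epsilon'\le\epsilon}q(\epsilon',m)$ is monotone in $\epsilon$ and has the required properties.
\end{proof}

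\end{document}
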